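# Leave-One-Out Limits of Forward and Heavy Isotonic Regression on Partial Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Kotłowski, Koolen and Malek analyze online isotonic regression through the excess leave-one-out loss, and propose the Heavy-γ algorithm as their candidate for partial orders. We show that it is polynomially suboptimal already in the plane. On the grid with $t$ points in fixed dimension $d\ge2$, every choice of weight and constant label has worst-case excess leave-one-out loss $\Omega(t^{-1/(d+1)})$, while the minimax rate is $\tilde\Theta(t^{-1/d})$. The weight gains nothing, since every forward algorithm has rate $\Theta(t^{-1/(d+1)})$. Mixing over weights and labels, independently of the observed labels and the held-out point, improves the best rate to $\Theta(t^{-(d+1)/(d^2+d+1)})$. We also prove that on every finite partial order, every forward algorithm attains the $2/3$ power of the minimax leave-one-out rate, up to a universal constant. The planar grid shows that this exponent is best possible.

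## 1 Introduction

A real function $f$ on a partially ordered set is *isotonic* if $i\le j$ implies $f_i\le f_j$. Partial orders arise whenever a response increases with several inputs, such as the doses of two drugs or the scores of two classifiers [14, 16]. *Isotonic regression* fits such a function to labeled data by least squares.

Kotłowski, Koolen and Malek [10] study the online problem in which an adversarial data set arrives in random order. They bound the regret by summing the *excess leave-one-out loss*: the average loss of predicting each label from the others, minus the average loss of the best isotonic function. This quantity is also the excess risk of predicting the last example of a randomly shuffled data set, so it measures what can be guaranteed under exchangeability.

Two families of algorithms in [10] extend directly to partial orders. A *forward algorithm* guesses the missing label and predicts with the resulting isotonic fit. The *Heavy-γ* algorithm inserts a constant label $\gamma$ with a large weight $c$. On linear orders, forward algorithms guarantee $\tilde O(t^{-1/2})$, and Heavy-γ with $c=\Theta(t^{1/3})$ is conjectured to reach the optimal $\tilde O(t^{-2/3})$. The paper closes by proposing Heavy-γ for arbitrary partial orders. We ask: *how well can these algorithms do once the order is not linear?*

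**Our contributions** We determine their worst-case excess leave-one-out loss on the grid $[n]^d$, where $t=n^d$ and $d\ge2$ is fixed.

| Algorithm | Rate | $d=2$ | Result |
|---|---|---|---|
| Every forward algorithm | $\Theta(t^{-1/(d+1)})$ | $t^{-1/3}$ | Theorem 4.2 |
| Heavy-γ, best $c$ and $\gamma$ | $\Theta(t^{-1/(d+1)})$ | $t^{-1/3}$ | Theorem 5.4 |
| Best mixture of Heavy algorithms | $\Theta(t^{-(d+1)/(d^2+d+1)})$ | $t^{-3/7}$ | Theorem 5.5 |
| Minimax | $\tilde\Theta(t^{-1/d})$ | $t^{-1/2}$ | Proposition 2.1 |

Forward algorithms may guess in any way. The Heavy parameters, and their mixing distribution, may depend on the grid but not on the labels or on which point is held out.

Our main result is the second row. The purpose of the heavy point is to merge many level sets, which dilutes the influence of the missing label. We construct binary labels for which it instead splits a small block off a large level set, with a force that the data cancel almost exactly. The prediction is then as sensitive as it was without the weight.

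Beyond grids, we show that if a partial order has minimax excess leave-one-out loss $\varepsilon$, then every forward algorithm guarantees $O(\varepsilon^{2/3})$ (Theorem 4.4). By the table, no forward or Heavy-γ algorithm achieves a larger exponent on all orders.

Lower bounds on leave-one-out loss do not by themselves give lower bounds on regret. For polynomially growing weights we prove a regret bound separately: in the plane, the weight $\Theta(t^{1/3})$ incurs regret $\Omega(T^{2/3})$ where $\tilde O(T^{1/2})$ is achievable (Corollary 5.6). Our main construction needs two dimensions and does not decide the conjecture for linear orders.

**Related work** On linear orders, [10] proves an $\Omega(t^{-1/2})$ bound for one forward algorithm and gives examples against small and large Heavy weights. Our staircase and noise-free examples extend theirs. Manokhin [11] recently obtained $O(t^{-1/2})$, with a matching lower bound, for the log and Brier Venn–Abers predictors on linear orders. This overlaps with the case $d=1$ of Theorem 4.2. Venn–Abers prediction with partially ordered scores is suggested in [16], and the worst-case number of level sets for binary labels is determined in [15]. We know of no earlier leave-one-out rates for forward or Heavy algorithms on partial orders.

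Online isotonic regression originates in [9]. Leave-one-out analysis of regression is developed in [4], and optimal bounds for finite classes are given in [5]. The exponent $1/d$ is familiar from estimation on grids [3, 6], and our minimax benchmark follows by known techniques [2, 12]. We also use the one-inclusion counting argument of [7] and the random-sign lower bound of [13].

## 2 Problem Setup

Let $P$ be a partial order with $t$ elements. For labels $y\in[0,1]^P$, let $y^*$ be the isotonic regression and $L^*(y)=\sum_i(y_i^*-y_i)^2$. An algorithm, possibly randomized, predicts $\hat y_i$ from $P$, $i$ and the other labels $y_{-i}$. Its excess leave-one-out loss is

$$\ell oo(y)=\frac1t\Big(\sum_{i\in P}\mathbb E(\hat y_i-y_i)^2-L^*(y)\Big).$$

We write $\ell oo_P=\sup_y\ell oo(y)$, and $\ell oo_P^*$ for the infimum of $\ell oo_P$ over all algorithms.

For $c>0$ and $\gamma\in[0,1]$, replace $y_i$ by $\gamma$, give point $i$ weight $c$ and all other points weight one, and let $\hat y_i^{c,\gamma}$ be the value of the weighted isotonic regression at $i$.

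- A *forward algorithm* predicts $\hat y_i^{1,\gamma}$, where $\gamma$ may depend on $i$, $y_{-i}$ and random bits.
- *Heavy-γ* predicts $\hat y_i^{c,\gamma}$ for a pair $(c,\gamma)$ that depends only on $P$.
- A *Heavy mixture* predicts $\int\hat y_i^{c,\gamma}\,d\nu(c,\gamma)$ for a distribution $\nu$ that depends only on $P$.

Some restriction on Heavy algorithms is necessary, since a huge weight with a label-dependent $\gamma$ can imitate any algorithm. By Jensen's inequality, lower bounds for a mixture also hold when the pair is sampled from $\nu$.

The grid $[n]^d$ has the coordinatewise order, and $|i|$ is the sum of the coordinates of $i$. A *diagonal* is a line of the grid in direction $\mathbf 1=(1,\dots,1)$. There are at most $dn^{d-1}$ diagonals. In statements about grids, $n$ is sufficiently large and implicit constants depend only on $d$.

### 2.1 The minimax rate

A set $U$ is an *upper set* if $i\in U$ and $j\ge i$ imply $j\in U$. For a vector $v$, write $v(U)=\sum_{j\in U}v_j$. With independent uniform signs $\epsilon_j$, define

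$$\mathrm{Rad}(P)=\mathbb E\max_{U\text{ upper}}\epsilon(U).$$

If $S\subseteq P$, then $\mathrm{Rad}(S)\le\mathrm{Rad}(P)$. Indeed, closing the best upper set of $S$ upwards in $P$ adds only points whose signs are independent of that set.

**Proposition 2.1.** *Every partial order has $\ell oo_P^*\le2\,\mathrm{Rad}(P)/t$. On $P=[n]^d$, we have $\mathrm{Rad}(P)=O(n\log n)$ for $d=2$ and $\mathrm{Rad}(P)=O(n^{d-1})$ for $d\ge3$, while $\ell oo^*_P=\Omega(t^{-1/d})$.*

We include the proof in Appendix A.

### 2.2 Threshold formulation

We use the classical description of isotonic regression by upper sets [8, 14]. For a threshold $\theta$, define the *cost* of a set and the *resistance* of a point by

$$C_\theta(S)=\sum_{j\in S}(\theta-y_j),\qquad \rho_\theta(i)=\min_{U\ni i}C_\theta(U)-\min_{U\not\ni i}C_\theta(U),$$

where $U$ ranges over upper sets. As $i$ increases, the first minimum is over more sets and the second over fewer. Hence $\rho_\theta$ is non-increasing on $P$.

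Let $g_i^{c,\gamma}$ be the fitted value at $i$ when the heavy point is added at $i$ and the label $y_i$ is also kept.

**Lemma 2.2.** *The set $\{j:y_j^*>\theta\}$ minimizes $C_\theta$ among upper sets, and*

$$
\begin{aligned}
y_i^*>\theta&\iff\rho_\theta(i)<0,\\
g_i^{c,\gamma}>\theta&\iff\rho_\theta(i)<c(\gamma-\theta),\\
\hat y_i^{c,\gamma}>\theta&\iff\rho_\theta(i)<c(\gamma-\theta)+\theta-y_i.
\end{aligned}\tag{1}
$$

*In particular, $i\mapsto g_i^{c,\gamma}$ is isotonic. Moreover, if $y_i^*\le\theta$, then*

$$\rho_\theta(i)\ge\sum_{j\ge i}(\theta-y_j^*)_+.\tag{2}$$

*Proof.* Let $f$ be the isotonic regression of labels $v$ with positive weights $w$. Put $e_j=w_j(v_j-f_j)$ and $U_0=\{f>\theta\}$. We can raise $f$ on any upper set $U$, and lower it slightly on $U_0$, without losing isotonicity. Optimality therefore gives $e(U)\le0$ and $e(U_0)=0$, so

$$\sum_{j\in U}w_j(\theta-v_j)-\sum_{j\in U_0}w_j(\theta-v_j)\ge\sum_{j\in U\triangle U_0}w_j|\theta-f_j|.$$

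Thus $U_0$ is a minimizer, and $f_i>\theta$ exactly when every minimizer contains $i$. Applying this to the three weighted data sets gives (1). The displayed inequality with unit weights and $U\ni i$ gives (2). □

## 3 Rigid Cells

Our lower bounds use blocks of binary labels that move as single units. Let $a=3^{-d}$. Given $s\ge1$, let $h$ be the smallest multiple of 3 with $h^{d+1}\ge20dsn/a^3$, and put $N=h^d$ and $K=\lfloor n/h\rfloor$. For $s\le\sqrt t$,

$$a^3N\ge20dsK,\qquad N=\Theta(sK),\qquad K=\Theta\big((t/s)^{1/(d+1)}\big).\tag{3}$$

Divide $[Kh]^d$ into cubes $B_z$ of side $h$, indexed by $z\in[K]^d$, which we call *cells*. The grid points outside $[Kh]^d$ form an upper set and receive label 1.

Divide each cell into $3^d$ subcubes of $aN$ points. Let $Q^-,Q^0,Q^+$ be the three on its main diagonal, from bottom to top, and call $Q^0$ the *core*. Every point of $Q^-$ is below the whole core, and every point of $Q^+$ is above it.

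Each cell has an integer *load* $k_z\in[0,a^3N]$. Give label 1 to all of $Q^-$ and to any $k_z$ core points, and label 0 to the rest of the cell. The mean label in $B_z$ is then $a+k_z/N$.

**Lemma 3.1.** *Let $\theta=a+x/N$ with $x\in[0,a^3N]$. Every core point $i$ of $B_z$ has*

$$\rho_\theta(i)=r_x(z):=\min_{W\ni z}\sum_{w\in W}(x-k_w)-\min_{W\not\ni z}\sum_{w\in W}(x-k_w),$$

*where $W$ ranges over upper sets of $[K]^d$.*

*Proof.* Let $V$ be an upper set of a cell $B$ with mean $p\in[a,a+a^3]$. We first show that

$$p|V|-y(V)\ge a^2\min\{|V|,N-|V|\}.\tag{4}$$

Suppose $V$ misses $Q^-$. Then either $y(V)=0$, or $V$ meets the core and so contains $Q^+$. In both cases $y(V)\le a^2|V|$, and the left side of (4) is at least $(a-a^2)|V|\ge a^2|V|$.

Suppose instead that $V$ meets $Q^-$. Then $V'=B\setminus V$ misses $Q^0$ and $Q^+$. By translation, no subcube contains more points of $V'$ than $Q^-$ does. Hence $y(V')\ge|V'|/(3^d-2)\ge(a+2a^2)|V'|$. The left side of (4) equals $y(V')-p|V'|$, which is at least $a^2|V'|$. This proves (4).

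It follows that

$$C_\theta(V)\ge(\theta-p)|V|+a^2\min\{|V|,N-|V|\},\qquad|\theta-p|\le a^3.$$

If $|V|\ge aN$, the minimum is at least $a(N-|V|)$, so $C_\theta(V)\ge C_\theta(B)$. If $|V|\le(1-a)N$, the minimum is at least $a|V|$, so $C_\theta(V)\ge0$.

Now take an upper set $U$ of the grid. Adding all points outside $[Kh]^d$ does not increase its cost. The density $|U\cap B_w|/N$ is isotonic in $w$, again by translation.

If $i\in U$, the density at $z$ is at least $a$. Fill all cells of density at least $a$ and empty the others. If $i\notin U$, the density at $z$ is at most $1-a$. Fill all cells of density greater than $1-a$ and empty the others.

Either operation produces an upper set, preserves the membership of $i$, and does not increase the cost. Both minima in $\rho_\theta(i)$ can therefore be restricted to whole cells, and $C_\theta(B_w)=x-k_w$. □

Call $z$ *free* on an open interval $J\subseteq[0,a^3N]$ if $r_x(z)=x-k_z$ for all $x\in J$. A free cell behaves as if the other cells were absent.

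**Lemma 3.2 (Staircase).** *Let $G>0$ and suppose $k_{w'}-k_w\ge G$ whenever $w'>w$. Then each $z$ is free on $(k_z-G,k_z+G)$, provided this interval lies in $[0,a^3N]$.*

*Proof.* For $x$ in the interval, both $W=\{w\ne z:k_w>x\}$ and $W\cup\{z\}$ are upper sets. They minimize the two sums in $r_x(z)$ term by term. □

## 4 Forward Algorithms

We first bound how far one point can move the fit. For $u\ge1$, let $\delta_i(u)$ be the largest $\delta\in[0,1]$ with

$$\sum_{j\ge i}(y_i^*+\delta-y_j^*)_+\le u.$$

By (1) and (2), for $\theta\in[0,1]$,

$$0\le\rho_\theta(i)<u\quad\Longrightarrow\quad0\le\theta-y_i^*\le\delta_i(u).\tag{5}$$

For $c=1$, the last right side in (1) is $\gamma-y_i\le1$. Every forward algorithm thus has $\hat y_i-y_i^*\le\delta_i(1)$. Symmetrically, $y_i^*-\hat y_i\le\delta_i'(1)$, where $\delta'$ is defined for the reversed order and labels $1-y$. Since the loss is 2-Lipschitz,

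$$\ell oo(y)\le\frac2t\sum_i\big(\delta_i(1)+\delta_i'(1)\big).\tag{6}$$

### 4.1 The rate on the grid

**Lemma 4.1.** *On $[n]^d$, we have $\sum_i\delta_i(u)=O\big(t(u/t)^{1/(d+1)}\big)$.*

*Proof.* Let $m=\lceil(un)^{1/(d+1)}\rceil$. If $i+m\mathbf1$ is in the grid, at least $m^d$ points lie between it and $i$. Therefore $\delta_i(u)\le y^*_{i+m\mathbf1}-y_i^*+u/m^d$. On each diagonal, these differences of $y^*$ sum to at most $m$, and at most $m$ points have $i+m\mathbf 1$ outside the grid. The total is at most $2dmn^{d-1}+ut/m^d$. □

**Theorem 4.2.** *On $P=[n]^d$ with $d\ge1$, every forward algorithm has $\ell oo_P=\Theta(t^{-1/(d+1)})$. The lower bound holds with binary labels.*

*Proof.* The upper bound follows from (6) and Lemma 4.1.

No single data set can give the lower bound, because the algorithm might guess its labels correctly. Take $s=1$ in Section 3 and put $m_z=\lfloor a^3N/2\rfloor+3|z|$. Let $\mathcal Y$ contain all labelings with $k_z\in\{m_z,m_z+1\}$, with all placements of the ones in the cores. By (3), Lemma 3.2 applies with $G=2$. Lemma 3.1 and (1) then give $y_i^*=a+k_z/N$ on the core of $B_z$.

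By (1), a forward algorithm has $\hat y_i\ge y_i^*$ when $y_i=0$ and $\hat y_i\le y_i^*$ when $y_i=1$. So every point contributes nonnegative excess loss.

Call two members of $\mathcal Y$ neighbors if they differ at a single point $i$. When $i$ is held out, the algorithm cannot distinguish them. Their fitted values at $i$ are some $p$ and $p'=p+1/N$ in $[a,1-a]$, and $\hat y_i\in[p,p']$. The two excess losses at $i$ sum to

$$\hat y_i^2-p^2+(1-\hat y_i)^2-(1-p')^2\ge2a(\hat y_i-p)+2a(p'-\hat y_i)=\frac{2a}N.$$

Each labeling has at least $a^3N/2$ neighbors per cell, so there are at least $|\mathcal Y|K^da^3N/4$ pairs of neighbors. The average of $t\,\ell oo(y)$ over $\mathcal Y$ is thus at least $a^4K^d/2=\Omega(t^{d/(d+1)})$. □

### 4.2 Arbitrary partial orders

A point that moves easily has few points of similar fitted value above it. We show that many such points make prediction hard for every algorithm. The key is the following lemma, proved in Appendix B, which is in the spirit of bounded-degree cut bounds such as [1].

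**Lemma 4.3.** *Let $\kappa=2^{-12}$. If every $i$ in a partial order $A$ has $|\{j\in A:j\ge i\}|\le m$, then $\mathrm{Rad}(A)\ge\kappa|A|/\sqrt m$.*

**Theorem 4.4.** *There is a universal constant $C$ such that, on every finite partial order $P$, every forward algorithm has*

$$\ell oo_P\le C\,(\ell oo_P^*)^{2/3}.$$

*Proof.* Fix $y$ and $\delta\in(0,1]$, and write $\varepsilon=\ell oo_P^*$. Partition $P$ into slabs

$$S_k=\{j:k\delta/2\le y_j^*<(k+1)\delta/2\},\qquad0\le k\le2/\delta.$$

Let $A_k$ consist of those $i\in S_k$ with $|\{j\in S_k:j\ge i\}|\le2/\delta$. This is an upper set of $S_k$. If $i\in S_k$ and $\delta_i(1)\ge\delta$, then each $j\ge i$ in $S_k$ contributes at least $\delta/2$ to the sum defining $\delta_i(1)$. Hence $A=\bigcup_kA_k$ contains every $i$ with $\delta_i(1)\ge\delta$.

To bound $|A|$, draw new labels $y_j'=\mu_j+\epsilon_j/4$, where $\mu_j=1/4+k\delta/6$ on $S_k$. They lie in $[0,1]$ and are independent, so any algorithm has expected total leave-one-out loss at least $t/16$.

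Let $U_k$ maximize $\epsilon(U)$ among upper sets of $A_k$, and put $\eta=\kappa\delta/6$. The function $\mu+\eta\sum_k1_{U_k}$ is isotonic, because $U_k$ is an upper set of $S_k$ and $\eta\le\delta/6$. Its loss on $y'$ is

$$\frac t{16}-\frac\eta2\sum_k\epsilon(U_k)+\eta^2\sum_k|U_k|.$$

Taking expectations and applying Lemma 4.3 to each $A_k$ gives

$$t\varepsilon\ge|A|\Big(\frac{\eta\kappa}2\sqrt{\delta/2}-\eta^2\Big)\ge\frac{\kappa^2}{36}|A|\,\delta^{3/2}.$$

Integrating over $\delta$, and splitting the integral at $\varepsilon^{2/3}$,

$$\frac1t\sum_i\delta_i(1)\le\int_0^1\min\{1,36\kappa^{-2}\varepsilon\delta^{-3/2}\}\,d\delta\le(1+72\kappa^{-2})\,\varepsilon^{2/3}.$$

Reversing the order does not change $\varepsilon$, so the same bound holds for $\delta'$. Now apply (6). □

## 5 Heavy Algorithms

Suppose that $c\le N$ and that $z$ is free on $J$. Choose any reference load $b\in[0,a^3N]$, and put $\theta_b=a+b/N$ and $F=c(\gamma-\theta_b)$. We think of $F$ as the force exerted by the heavy point. With $\theta=a+x/N$ and $\rho_\theta(i)=x-k_z$, the last two conditions in (1) become equalities at

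$$x=b+\frac{k_z-b+F}{1+c/N}\qquad\text{and}\qquad x=b+\frac{k_z-b+F+\theta_b-y_i}{1+(c-1)/N}.\tag{7}$$

Both denominators lie in $[1/2,2]$. We say that $(c,\gamma)$ *detaches* $z$ if these values lie in $J$ for both $y_i=0$ and $y_i=1$.

**Lemma 5.1.** *Suppose there are $m$ cells, each of which is detached by every pair in a set of $\nu$-measure $\pi$. Then the Heavy mixture has $t\,\ell oo(y)\ge\pi^2a^3m$.*

*Proof.* At a core point of a detached cell, (1) gives

$$g_i^{c,\gamma}=\frac{aN+k_z+c\gamma}{N+c}\in[a,1-a],\qquad\hat y_i^{c,\gamma}=\frac{aN+k_z-y_i+c\gamma}{N+c-1}.$$

Hence $|g_i^{c,\gamma}-y_i|\ge a$ and

$$|\hat y_i^{c,\gamma}-g_i^{c,\gamma}|=\frac{|g_i^{c,\gamma}-y_i|}{N+c-1}\ge\frac a{2N}.$$

For all points and all pairs, (1) shows that $g_i^{c,\gamma}$ lies between the binary label $y_i$ and $\hat y_i^{c,\gamma}$. There is therefore no cancellation on passing to the $\nu$-averages $g_i$ and $\hat y_i$. Since $g$ is isotonic, its loss is at least $L^*(y)$, and

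$$t\,\ell oo(y)\ge\sum_i\big((\hat y_i-y_i)^2-(g_i-y_i)^2\big)\ge2\sum_i|g_i-y_i|\,|\hat y_i-g_i|.$$

Each of the $maN$ core points in question contributes at least $\pi^2a^2/N$. □

### 5.1 Small and large weights

**Lemma 5.2.** *If $\nu(c\le s)\ge\pi$ for an integer $1\le s\le\sqrt t$, then on $P=[n]^d$ the mixture has $\ell oo_P=\Omega\big(\pi^2(ts^d)^{-1/(d+1)}\big)$.*

*Proof.* Use the cells of Section 3 with loads $k_z=5s|z|$. By (3) and Lemma 3.2, each $z$ is free on $(k_z-5s,k_z+5s)$. For $c\le s$, taking $b=k_z$ shows that the values in (7) are within $2(s+1)<5s$ of $k_z$. All $K^d$ cells are detached, and Lemma 5.1 applies. □

**Lemma 5.3.** *If $\nu(c\ge s)\ge\pi$ with $1\le s\le t$, then on $[n]^d$ the mixture has $\ell oo(y)=\Omega\big(\pi^2(s/t)^{1/d}\big)$ for some isotonic binary $y$.*

*Proof.* Let $m=\lfloor dn/2\rfloor$, and set $y_j=1$ exactly when $|j|>m$. Then $L^*(y)=0$. Put $q=\lfloor\min\{s^{1/d},n/4\}\rfloor$, and let $c\ge s$.

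If $m-q<|i|\le m$, at most $q^d\le c$ points $j\ge i$ have label 0. Adding them to $\{y=1\}$ shows that $\rho_\theta(i)\le c\theta$ for $\theta\in(0,1)$. By (1), $\hat y_i^{c,\gamma}\ge\gamma/2$. Symmetrically, $1-\hat y_i^{c,\gamma}\ge(1-\gamma)/2$ if $m<|i|\le m+q$.

One of $\gamma$ and $1-\gamma$ has $\nu$-integral at least $\pi/2$ over $\{c\ge s\}$. So the mixture errs by at least $\pi/4$ throughout one of the two bands. Each band has $\Omega(qn^{d-1})$ points: choose $d-1$ coordinates within $n/(8d)$ of $n/2$, and solve for the last. □

### 5.2 Cancelling the weight

These two examples leave room for an intermediate weight to help. We now rule this out by tying the cells of each level together, with a tension matched to the force of the heavy point.

**Theorem 5.4.** *Let $d\ge2$ and $P=[n]^d$. For every $c>0$ and $\gamma\in[0,1]$, there are binary labels on which Heavy-γ has*

$$\ell oo(y)=\Omega(t^{-1/(d+1)}).$$

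*More generally, a mixture that gives mass $\pi$ to a single pair has $\ell oo_P=\Omega(\pi^2t^{-1/(d+1)})$.*

The rate is attained at $c=1$ by Theorem 4.2. The second statement covers the average of Heavy-0 and Heavy-1 suggested in [10].

*Proof.* Let $(c,\gamma)$ be the pair in question. Take $s=1$ in Section 3, so that $N=\Theta(K)$ and $K=\Theta(t^{1/(d+1)})$. Let $c_0$ be an integer constant, depending on $d$, to be fixed below. If $c\le c_0$, apply Lemma 5.2. If $c\ge K/5$, apply Lemma 5.3, noting that $(K/t)^{1/d}=\Theta(t^{-1/(d+1)})$. It remains to treat $c_0<c<K/5$.

**Construction.** Assign to cell $z$ the level

$$\lambda(z)=\lfloor(z_1+z_2)/2\rfloor+z_3+\dots+z_d.$$

Call $z$ *low* if $z_1+z_2$ is even and *high* otherwise. The cells with given $\lambda,z_3,\dots,z_d$, listed in order of $z_1-z_2$, form a path that we call a *fence*. Low and high cells alternate along it, and each low cell is below its neighbors on the path. Every cell strictly above a high cell has a larger level. Every cell strictly below a low cell has a smaller level.

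For each level define a base load, a force and a tension:

$$b_\lambda=K+14\lambda,\qquad F_\lambda=c(\gamma-a-b_\lambda/N),\qquad\varphi_\lambda=\max\{0,\lfloor|F_\lambda|/2\rfloor-2\}.$$

Then $2\varphi_\lambda\le c<K/5$, and

$$|F_\lambda|-2\varphi_\lambda\in[4,6)\qquad\text{whenever }|F_\lambda|\ge4.\tag{8}$$

Writing $\deg z\le2$ for the degree of $z$ in its fence and $\lambda=\lambda(z)$, set

$$k_z=\begin{cases}b_\lambda+\varphi_\lambda\deg z&\text{if }z\text{ is low},\\ b_\lambda-\varphi_\lambda\deg z&\text{if }z\text{ is high}.\end{cases}$$

By (3), these loads and the intervals used below lie in $[0,a^3N]$.

An upper set $W$ can cut a fence edge only by containing its high end. Therefore

$$\sum_{w\in W}(x-k_w)=\sum_{w\in W}(x-b_{\lambda(w)})+\sum_{\text{fence edges }e\text{ cut by }W}\varphi_{\lambda(e)}.\tag{9}$$

**Central cells are free.** Call $z$ *central* if $z_1,z_2\in[K/4,3K/4]$. Its fence extends at least $K/5$ steps in each direction. Drop the subscript $\lambda=\lambda(z)$ from $b$, $F$ and $\varphi$.

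Let $z$ be central and high, and let $x\in(b+1,b+14)$. The set $W_0=\{w:\lambda(w)>\lambda\}$ minimizes the first sum on the right of (9) and cuts no edge. So it is a global minimizer, and it omits $z$. The upper set $W_0\cup\{z\}$ costs $x-b+2\varphi=x-k_z$ more.

No upper set $W\ni z$ does better. To see this, consider the maximal subpath of the fence that contains $z$ and lies in $W$. If it reaches neither end of the fence, then two edges are cut, and the extra cost over $W_0$ is at least $x-b+2\varphi$. Otherwise the subpath has at least $1+K/5$ cells, and the extra cost is at least

$$(1+K/5)(x-b)\ge x-b+2\varphi.$$

Thus $z$ is free on $(b+1,b+14)$.

Now let $z$ be central and low, and let $x\in(b-14,b-1)$. The set $W_1=\{w:\lambda(w)\ge\lambda\}$ is a global minimizer and contains $z$. The upper set $W_1\setminus\{z\}$ costs $b-x+2\varphi=k_z-x$ more. The same argument, applied to the maximal subpath through $z$ outside $W$, shows that no $W\not\ni z$ does better. Thus $z$ is free on $(b-14,b-1)$.

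**Many cells are detached.** Suppose $F\ge4$ and $z$ is central and high. By (8), $k_z-b+F=F-2\varphi\in[4,6)$. Both numerators in (7) lie in $(3,7)$, so both values lie in $(b+1,b+14)$, and $z$ is detached. If $F\le-4$ and $z$ is central and low, the numerators lie in $(-7,-3)$, and again $z$ is detached.

There are $K^d/4-O(K^{d-1})$ central cells. On each of the at most $K^{d-1}$ fences they are consecutive, so the numbers of high and low central cells differ by at most one. Consecutive forces $F_\lambda$ differ by $14c/N$, so at most $1+N/c$ levels have $|F_\lambda|<4$. Each level has at most $2K^{d-1}$ cells. The number of detached cells is therefore at least

$$K^d/8-O(K^{d-1})-2K^{d-1}N/c_0.$$

Since $N=O(K)$, this exceeds $K^d/16$ for a suitable constant $c_0$. Lemma 5.1 gives $\ell oo(y)=\Omega(\pi^2K^d/t)=\Omega(\pi^2t^{-1/(d+1)})$. □

### 5.3 Mixing over weights

The construction is tuned to one weight. Spreading the weight over an interval defeats it, but for $d\ge2$ this still falls short of the minimax rate.

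**Theorem 5.5.** *Let $P=[n]^d$ with $d\ge1$, and put $\beta=(d+1)/(d^2+d+1)$. Every Heavy mixture has $\ell oo_P=\Omega(t^{-\beta})$. Taking $\gamma=1$ and $c$ uniform on $[s,2s]$, with $s=\lceil t^{1/(d^2+d+1)}\rceil$, achieves $\ell oo_P=O(t^{-\beta})$, whether $c$ is sampled or averaged over.*

*Proof.* For this $s$, both $(ts^d)^{-1/(d+1)}$ and $(s/t)^{1/d}$ are $\Theta(t^{-\beta})$. Any $\nu$ gives mass at least $1/2$ to $\{c\le s\}$ or to $\{c\ge s\}$, so Lemma 5.2 or 5.3 gives the lower bound. The upper bound is proved in Appendix C. □

### 5.4 Regret

In the random permutation model, $T$ labeled points arrive in uniformly random order, and future instances are unknown. The regret $R_T$ is the expected total loss minus $L^*(y)$.

**Corollary 5.6.** *Let the instances be $[n]^d$, with $T=n^d$ and $d\ge2$. Heavy-γ with fixed $\gamma$ and weight $\Theta(t^\alpha)$ in round $t$, where $0<\alpha\le1$, has $R_T=\Omega(T^{1-(1-\alpha)/d})$ on some isotonic labels. Another algorithm has $R_T=\tilde O(T^{1-1/d})$ on all labels.*

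*Proof.* Use the labels of Lemma 5.3. Its pointwise error bounds hold on any subset of the grid containing $i$, since deleting points only reduces the counts in its proof. In rounds $t\ge T/2$ they apply with $s=\Theta(T^\alpha)$. Each point arrives in such a round with probability at least $1/2$, which gives the lower bound.

By [10, Lemma 2.1], whose proof does not use linearity of the order, an algorithm that ignores the order of past arrivals has regret at most the sum of its expected excess leave-one-out losses on the first $t$ points. Apply Proposition 2.1 to these points. Monotonicity of $\mathrm{Rad}$ gives $R_T\le2\,\mathrm{Rad}([n]^d)\sum_{t\le T}1/t$. □

## 6 Conclusion

In leave-one-out prediction, forward algorithms attain the $2/3$ power of the minimax rate on every finite partial order, and the plane shows that this exponent is sharp. On grids of dimension at least two, a fixed heavy point does not improve their rate, because the data can cancel its force. Mixing over weights recovers part of the gap, and we have determined exactly how much.

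**Open problem** Our Heavy lower bounds assume that the weight is chosen without looking at the labels. Can Heavy-γ with a constant $\gamma$ and a label-dependent weight reach $\tilde O(t^{-1/2})$ on the planar grid?

## A Proof of Proposition 2.1

**The algorithm.** We use a potential in the style of [2, 12]. Fix an enumeration $1,\dots,t$ of $P$. With $f$ ranging over isotonic functions into $[0,1]$, define

$$\Phi(v_1,\dots,v_i)=\mathbb E\max_f\Big(-\sum_{j\le i}v_jf_j+2\sum_{j>i}\epsilon_jf_j\Big).$$

Each such $f$ is a convex combination of indicators of upper sets, so the initial value of $\Phi$ is $2\,\mathrm{Rad}(P)$.

Given $v_1,\dots,v_{i-1}$, let $\psi(v)=\Phi(v_1,\dots,v_{i-1},v)$. This function is convex with slopes in $[-1,0]$. Set

$$\hat y_i=\frac{\psi(-2)-\psi(2)}4\in[0,1],\qquad v_i=2(\hat y_i-y_i).$$

The prediction $\hat y_i$ does not use $y_i$. The convex function $\psi(v)+v\hat y_i$ equals $\Phi(v_1,\dots,v_{i-1})$ at both $v=\pm2$, so it is no larger at $v_i$. Telescoping gives $\max_f\sum_iv_i(\hat y_i-f_i)\le2\,\mathrm{Rad}(P)$. By convexity of the loss, the left side is at least $t\,\ell oo(y)$.

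**The complexity of the grid.** By monotonicity of $\mathrm{Rad}$, we may assume that $n$ is a power of 2. For an upper set $U$ and $m=1,2,4,\dots,n$, let $U_m$ be the union of the dyadic cubes of side $m$ contained in $U$.

These cubes form an upper set of $[n/m]^d$. Each planar slice of that grid has at most $4^{n/m}$ upper sets, so $U_m$ has at most $4^{(n/m)^{d-1}}$ possible values. It also determines $U_{2m}$. On each diagonal of cubes of side $2m$, at most one cube meets $U$ without being contained in it. Hence $|U_m\setminus U_{2m}|\le2dmn^{d-1}$.

The expected maximum of $M$ sums of at most $k$ random signs is at most $\sqrt{2k\ln M}$. Therefore

$$\mathbb E\max_U\epsilon(U_m\setminus U_{2m})=O(n^{d-1}m^{1-d/2}).$$

Summing over $m$, and adding $O(n^{d/2})$ for $U_n\in\{\emptyset,P\}$, proves the two bounds.

**The lower bound.** The layer $|i|=\lfloor dn/2\rfloor$ is an antichain with $\Omega(n^{d-1})$ points. Put independent fair bits on it, zeros on lower layers and ones on higher layers. Then $L^*(y)=0$, while each point of the layer costs any algorithm at least $1/4$ in expectation. □

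## B Proof of Lemma 4.3

For nonempty $S\subseteq A$, let the *degree* of $i\in S$ be the number of points of $S$ comparable with $i$, including itself. Let $D(S)$ be the largest degree. The average degree in $A$ is at most $2m$, so at least half of its points have degree at most $4m$. Choose $S$ to maximize $|S|/\sqrt{D(S)}$, and write $D=D(S)$. Then

$$\frac{|S|}{\sqrt D}\ge\frac{|A|}{4\sqrt m}.$$

By maximality, at most $|S|/4$ points of $S$ have degree at most $D/16$. Reversing the order preserves $\mathrm{Rad}(S)$, as one sees by taking complements and negating the signs. We may therefore assume that at least $3|S|/8$ points $i$ have $|\{j\in S:j\ge i\}|\ge D/32$. Call these points *good*.

Mark each point of $S$ independently with probability $1/(2D)$. For marked $i$, let $V_i$ contain those $j\in S$ for which $i$ is the only marked point with $i\le j$. Given that $i$ is marked, each $j\ge i$ in $S$ belongs to $V_i$ with probability at least $1/2$. Since $|V_i|\le D$, a good point satisfies

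$$\mathbb E\big[\sqrt{|V_i|}\,\big|\,i\text{ marked}\big]\ge\frac{D/64}{\sqrt D}=\frac{\sqrt D}{64}.$$

Let $U$ be the upper set of $S$ generated by the marked points with $\epsilon(V_i)>0$. It contains $V_i$ when $\epsilon(V_i)>0$ and misses $V_i$ otherwise. For a point outside all the disjoint sets $V_i$, membership in $U$ is independent of its own sign. Khintchine's inequality gives $\mathbb E(\epsilon(V))_+\ge\sqrt{|V|}/3$ for every fixed $V$, so

$$\mathrm{Rad}(A)\ge\mathbb E\,\epsilon(U)\ge\frac{3|S|}8\cdot\frac1{2D}\cdot\frac{\sqrt D}{64}\cdot\frac13\ge\frac{|A|}{2^{12}\sqrt m}.\qquad\square$$

## C Proof of the Upper Bound in Theorem 5.5

For $\theta\in[0,1)$, let $V_\theta(u)=\{i:0\le\rho_\theta(i)<u\}$.

**Lemma C.1.** *On $[n]^d$, if $s\ge1$ and $0\le u\le2s$, then $0\le C_\theta(V_\theta(u))=O(s^{1/d}n^{d-1})$.*

*Proof.* We may assume $u>0$. Put $U_0=\{y^*>\theta\}$ and $\Delta(U)=C_\theta(U)-C_\theta(U_0)$. On upper sets $\Delta$ is nonnegative, and hence

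$$\Delta(U\cup U')=\Delta(U)+\Delta(U')-\Delta(U\cap U')\le\Delta(U)+\Delta(U').$$

The set $W=\{\rho_\theta<u\}$ is an upper set, and $C_\theta(V_\theta(u))=\Delta(W)\ge0$. Every $i\in W$ lies in an upper set $U_i$ with $\Delta(U_i)<u$. Any such set is contained in $W$, because each $j\in U_i$ has $\rho_\theta(j)\le\Delta(U_i)$.

Let $m=\lceil s^{1/d}\rceil$. Let $W'$ be the union of $U_0$ and the sets $U_i$ for the minimal points $i$ of $W\cap(m\mathbb Z)^d$. Each line in the first coordinate direction contains at most one such point, so $\Delta(W')\le u(n/m)^{d-1}$.

If both $j$ and $j-m\mathbf1$ lie in $W$, then a point of $W\cap(m\mathbb Z)^d$ lies between them, and so $j\in W'$. Thus $W\setminus W'$ has at most $m$ points on each diagonal. Each costs at most 1, which gives

$$\Delta(W)\le u(n/m)^{d-1}+dmn^{d-1}=O(s^{1/d}n^{d-1}).\qquad\square$$

Now let $\gamma=1$, sample $c$ uniformly from $[s,2s]$, and put $u=(c-1)(1-\theta)$. By (1), $\hat y_i>\theta$ exactly when $\rho_\theta(i)<u+1-y_i$. In particular $\hat y_i\ge y_i^*$. Integrating the derivative of the loss from $y_i^*$ to $\hat y_i$,

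$$t\,\ell oo(y)=2\int_0^1\mathbb E\big[C_\theta(V_\theta(u))+C_\theta(E_\theta)\big]\,d\theta,\qquad E_\theta=\{i:u\le\rho_\theta(i)<u+1-y_i\}.$$

Lemma C.1 bounds the first term. For the second, note that $E_\theta\subseteq V:=V_\theta(2s)$. The variable $u$ is uniform on an interval of length $s(1-\theta)$, so each point belongs to $E_\theta$ with probability at most $p=\min\{1,1/(s(1-\theta))\}$. Therefore

$$\mathbb E\,C_\theta(E_\theta)\le p\sum_{i\in V}(1-y_i)=p\big((1-\theta)|V|+C_\theta(V)\big)\le\frac{|V|}s+C_\theta(V).$$

By (5), $\int_0^1|V_\theta(2s)|\,d\theta\le\sum_i\delta_i(2s)$. Lemmas 4.1 and C.1 now give

$$\ell oo(y)=O\Big((s/t)^{1/d}+s^{-1}(s/t)^{1/(d+1)}\Big)=O(t^{-\beta}).$$

Averaging the prediction over $c$ can only reduce the loss. □
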